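# Near-optimal accuracy of convex data reconciliation for a class of Hamilton–Jacobi equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Claudel and Bayen showed that data reconciliation for a Hamilton–Jacobi equation with a concave Hamiltonian is a convex program. Its feasible set contains all subsolutions, and is much larger than the set of solutions. This article asks how much accuracy is lost for that reason. We work in one space dimension, with a known concave Lipschitz Hamiltonian on a bounded density interval, and with $n$ independent noisy readings of the state at randomly scattered points. We prove that at most powers of $\log n$ are lost. Up to such factors, the reconciled state attains the minimax mean square error over all solutions, once it is frozen near the first and last times. After one Lax–Hopf step it also attains the minimax pointwise error, uniformly away from the initial time and the ends of the road, including at shocks. The pointwise rate is $n^{-1/3}$ for triangular Hamiltonians and $n^{-2/5}$ for strongly concave ones, against $n^{-1/4}$ for general Lipschitz subsolutions. The upper bounds hold for both the linear and the quadratic program, and the matching lower bounds are proved for Gaussian noise.

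## 1. Introduction

**1.1. Motivation.** *Data reconciliation* looks for the state that obeys a model and lies closest to a set of measurements. In highway traffic, the state is the cumulative vehicle count, and the model is a Hamilton–Jacobi (HJ) partial differential equation (PDE) with a concave Hamiltonian [1]. Claudel and Bayen [4] wrote the model constraints as pairwise compatibility inequalities between value conditions, and deduced that reconciliation is a convex program. The approach was later extended to networks [2].

This convexity comes from a relaxation. An internal value condition may hold traffic back, as a bottleneck does, so the inequalities accept every subsolution of the PDE. A solution is determined by initial and boundary data, which are functions of one variable. The subsolutions contain a ball of Lipschitz functions of two variables, over which no pointwise error of smaller order than $n^{-1/4}$ can be guaranteed from $n$ noisy readings [13]. The program is also free to explain noise by bottlenecks that do not exist. This suggests a question. *When the true state does solve the PDE, is the convex program less accurate than the best method that uses this fact?*

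To our knowledge, the question has not been studied. Bayesian inversion of scalar conservation laws is known to be well posed [9], and statistical rates have been obtained for dissipative equations [10]. Metric entropy bounds for entropy solutions [5] indicate which rates to expect, but do not apply to the larger feasible set.

The closest results come from shape-constrained regression. For a triangular Hamiltonian, the constraints amount to monotonicity in two characteristic coordinates, together with a Lipschitz bound. Chatterjee, Guntuboyina, and Sen [3] proved that bivariate isotonic least squares on a lattice has mean square error $O(n^{-2/3}\log^8 n)$ when the truth is bounded and depends on one coordinate. This corresponds to a road that is entirely free or entirely congested. Higher dimensions are treated in [6], and pointwise limits for a different, block-based estimator in [7]. The preprint [11] determines the risk of Lipschitz least squares at a linear function that saturates the constraint. In these adaptation results, the directions along which the constraint is active are fixed. For a solution of the HJ PDE they vary from point to point, spread in fans, and end in shocks.

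Our setting is one space dimension, a known concave Lipschitz Hamiltonian, and readings of the count at independent random points. The contributions are the following.

1. With high probability, the reconciled state and the true state are compatible *with each other*, up to an explicit error that decreases with the time lag (Theorem 4.1). The true state need not solve the PDE.
2. When it does solve the PDE, this gives uniform and mean square error bounds. For strongly concave Hamiltonians it also gives a bound on the density (Theorem 5.2).
3. Under Gaussian noise, no estimator improves the resulting rates by more than a power of $\log n$ (Theorem 5.3). The rates depend on the Hamiltonian only through the concentration function of its wave speeds.

Section 2 defines the solutions and collects two facts about them. Section 3 states the reconciliation problem. Section 4 proves the main inequality, and section 5 derives the error bounds and their optimality. Section 6 computes the rates for common Hamiltonians.

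## 2. Scalar Hamilton–Jacobi equations

**2.1. Concave Hamiltonians.** We choose units in which the space-time domain is $\Omega=[0,1]^2$ and the maximal density is $1$. Points are written $z=(t,x)$, and the *slope* of a vector with $t>0$ is $x/t$. The model is

$$\partial_tM-\psi(-\partial_xM)=0,\qquad 0\le-\partial_xM\le1, \tag{2.1}$$

where $\psi:[0,1]\to\mathbb R$ is concave and Lipschitz with constant $V\ge1$. Define

$$h(t,x):=\max_{0\le\rho\le1}\big(t\psi(\rho)-\rho x\big)\quad(t\ge0),\qquad h(t,x):=+\infty\quad(t<0). \tag{2.2}$$

The function $h$ is subadditive, positively homogeneous, and Lipschitz on $\{t\ge0\}$. For $t>0$ it equals $tL(x/t)$, where $L(u):=h(1,u)$ is the transform $\varphi^*(-u)$ of [4]. Thus $m+h(\cdot-y)$ is the Lax–Hopf solution generated by the value $m$ at the point $y$.

**Definition 2.1 (wave speed distribution).** *Let $\mu$ be the law of $\psi'(\rho)$ when $\rho$ is uniform on $[0,1]$. Its concentration function is*

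$$Q(\theta):=\sup_{u}\mu([u,u+\theta]).$$

The measure $\mu$ is carried by $[-V,V]$, and $L''=\mu$ because $-L'(u)=\mu((u,\infty))$ almost everywhere. Covering a long interval by short ones gives

$$Q(k\theta)\le kQ(\theta)\quad(k=1,2,\dots),\qquad Q(\theta)\ge c\min(\theta,1), \tag{2.3}$$

with $c>0$ depending only on $V$.

**Proposition 2.2 (excess formula).** *Let $z,z'$ have times $t,t'>0$ and slopes $u\le u'$. The excess $E(z,z'):=h(z)+h(z')-h(z+z')$ satisfies*

$$E(z,z')=\int_{[u,u']}\min\{t(s-u),\,t'(u'-s)\}\,\mu(ds)\le\min(t,t')\,(u'-u)\,\mu([u,u']). \tag{2.4}$$

*Proof.* Up to an affine function, which has no excess, $L(\cdot)=\int(\cdot-s)^+\mu(ds)$. The excess of $(\cdot-s)^+$ vanishes for $s\notin[u,u']$. For $s\in[u,u']$ it equals $t'(u'-s)-\big(t'(u'-s)-t(s-u)\big)^+$, which is the integrand. ∎

**2.2. Compatible states and solutions.**

**Definition 2.3 (compatible state).** *For $\delta\ge0$, a function $M:\Omega\to\mathbb R$ is $\delta$-compatible if*

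$$M(z')-M(z)\le h(z'-z)+\delta\qquad\forall z,z'\in\Omega.$$

*We write $\mathcal C$ for the set of $0$-compatible functions. A characteristic of $M\in\mathcal C$ is a segment $[z,z']$ with $t<t'$ and $M(z')-M(z)=h(z'-z)$. Its duration is $t'-t$.*

The inequalities defining $\mathcal C$ are the compatibility conditions of [4, Proposition 3.6] for point value conditions. A Lipschitz function lies in $\mathcal C$ exactly when $0\le-\partial_xM\le1$ and $\partial_tM\le\psi(-\partial_xM)$ almost everywhere. The set $\mathcal C$ is convex and closed under finite minima. Every subsegment of a characteristic is a characteristic.

**Definition 2.4 (solution).** *Let $\Gamma$ be the part of $\Omega$ where $t=0$ or $x\in\{0,1\}$. The set $\mathcal S$ consists of the Lipschitz functions $U\in\mathcal C$ such that every point of $\Omega\setminus\Gamma$ is the end of a characteristic that starts on $\Gamma$ and has slope in $[-V,V]$.*

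These are the Lax–Hopf solutions of (2.1) generated by initial and boundary conditions alone. They may have infinitely many shocks. Differentiating along the characteristics shows that they satisfy (2.1) almost everywhere, so $|\partial_tU|\le\max|\psi|$.

**Proposition 2.5 (abundance of long characteristics).** *Let $U\in\mathcal S$ and $0<r\le1/2$. Let $G_r$ be the set of points at which a characteristic of duration $r$ ends and a characteristic of duration $r$ starts. Then $|\Omega\setminus G_r|\le Cr\log(1/r)$, where $C$ depends only on $V$.*

*Proof.* A characteristic of duration $r$ ends at every point with $t\ge r$ and $Vr\le x\le1-Vr$. It remains to treat the starting points.

Fix $t\in[r,1-r]$, a number $s\in[r,t]$, and an interval $I$ at distance at least $2Vs$ from $\{0,1\}$. For each $x'\in I$, some characteristic of duration $s+r$ and slope in $[-V,V]$ ends at $(t+r,x')$. Let $y(x')$ be the smallest possible starting abscissa.

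The map $y$ is nondecreasing. Otherwise two of these segments would cross. By convexity of $L$, exchanging their starting points does not increase the sum of their $h$-values. The exchanged segments would then be characteristics with slopes in $[-V,V]$, contrary to minimality.

The selected characteristic passes at time $t$ through

$$X(x')=\frac{sx'+ry(x')}{s+r}.$$

The map $X$ multiplies distances by at least $s/(s+r)$ and moves points by at most $Vr$. Hence the points of $\{t\}\times I$ at which no characteristic of duration $r$ starts have measure at most $|I|r/s+2Vr$.

Apply this to the intervals $[2^{-k-1},2^{-k}]$ with $k\ge1$ and $2^{-k}\ge4Vr$, and to their mirror images, taking $s=\min(t,2^{-k}/(4V))$. The exceptional set at time $t$ has measure at most $r/t+Cr\log(1/r)$. Integration in $t$ completes the proof. ∎

## 3. State reconstruction from noisy readings

**3.1. The data reconciliation problem.** Fix $p\in\{1,2\}$.

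**Definition 3.1 (readings).** *The readings of a true state $\overline M$ are*

$$Y_i=\overline M(z_i)+\eta_i,\qquad i=1,\dots,n.$$

*The positions $z_i$ are independent, with a common density on $\Omega$ that lies between two positive constants. The errors $\eta_i$ are independent, identically distributed, and independent of the positions. If $p=2$, they are centered and sub-Gaussian. If $p=1$, there is $c_0>0$ such that $\mathbb P(\eta_i\ge s)$ and $\mathbb P(\eta_i\le-s)$ are at most $\frac12-c_0s$ for $0<s\le c_0$.*

The case $p=1$ requires no moments. From now on, the positive constants $c,C$ and the meaning of "$n$ large" depend only on $\psi$, the bounds on the density of the positions, and the law of the errors.

**Definition 3.2 (reconciled state).** *A reconciled state is any $\widehat M\in\mathcal C$ whose values $m_i=\widehat M(z_i)$ solve*

$$\text{Minimize }\sum_{i=1}^n|Y_i-m_i|^p\quad\text{such that}\quad m_j-m_i\le h(z_j-z_i)\ \text{ whenever }t_i<t_j. \tag{3.1}$$

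This is the reconciliation problem of [4] for point value conditions. It is a linear program for $p=1$ and a quadratic program for $p=2$. The times $t_i$ are almost surely distinct, so every minimizer extends to $\mathcal C$. For instance, one can take the minimum of the functions $m_i+h(\cdot-z_i)$ and of a sufficiently large affine solution. Our results hold for every minimizer and every extension.

Let $g$ be the right derivative of $|s|^p/p$. Thus $g(s)=s$ if $p=2$. If $p=1$, then $g(s)=1$ for $s\ge0$ and $g(s)=-1$ for $s<0$. Definition 3.1 implies, for each fixed $B$,

$$\mathbb E\,g(\eta_i-s)\le-c_Bs\qquad(0<s\le B) \tag{3.2}$$

with $c_B>0$. The following condition is the analogue of the upper set inequalities of isotonic regression [12].

**Proposition 3.3 (optimality condition).** *Let $y\in\Omega$, and let $F\ge0$ be nondecreasing. Put $\phi_i=F\big(\widehat M(z_i)-h(z_i-y)\big)$ if $z_i$ is later than $y$, and $\phi_i=0$ otherwise. Then*

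$$\sum_i\phi_i\,g\big(Y_i-\widehat M(z_i)\big)\ge0. \tag{3.3}$$

*Proof.* Suppose that $m_j-m_i=h(z_j-z_i)$ with $t_i<t_j$. If $z_i$ is later than $y$, subadditivity gives $m_j-h(z_j-y)\ge m_i-h(z_i-y)$, so $\phi_j\ge\phi_i$. Otherwise $\phi_j\ge0=\phi_i$. Hence $(m_i-s\phi_i)_i$ is feasible for small $s>0$. The right derivative of the objective at $s=0$ is therefore nonnegative. ∎

**3.2. Error scales.** Put $\Lambda:=\log n$ and $r_0:=n^{-1/4}$.

**Definition 3.4 (error scales).** *For $0<r\le1$, let*

$$a_n(r):=\sup_{\ell>0}\min\big\{\ell\,Q(\ell/r),\ (nr\ell)^{-1/2}\big\},\qquad \mathcal R_n:=\sup_{r_0\le r\le1}r\,a_n(r)^2.$$

The first term in the minimum is the height that a ripple of width $\ell$ can keep for a time $r$. The second is the smallest height that the roughly $nr\ell$ readings on the ripple can detect.

The function $a_n$ is nonincreasing. By (2.3) and $Q\le1$, for $k=1,2,\dots$,

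$$cn^{-2/5}\le a_n(r)\le(nr)^{-1/3},\qquad a_n(r/k)\le k\,a_n(r),\qquad cn^{-3/4}\le\mathcal R_n\le n^{-2/3}. \tag{3.4}$$

For the first lower bound, take $\ell=n^{-1/5}$. For the second, take $\ell=r=r_0$. The definition also gives the implication

$$\ell\,Q(\ell/r)>a_n(r)\quad\Longrightarrow\quad nr\ell\ge a_n(r)^{-2}. \tag{3.5}$$

## 4. Compatibility of the reconciled state with the true state

Set $\varepsilon_n(r):=13\Lambda^3a_n(r)$.

**Theorem 4.1 (cross compatibility).** *Let the readings be as in Definition 3.1, and let $n$ be large. There is an event of probability at least $1-n^{-2}$, depending only on the positions and the errors, on which the following holds. For every $\delta$-compatible true state, every reconciled state, and all $z,z'\in\Omega$ with $r:=t'-t\ge r_0$,*

$$\widehat M(z')-\overline M(z)\le h(z'-z)+\delta+\varepsilon_n(r), \tag{4.1}$$

$$\overline M(z')-\widehat M(z)\le h(z'-z)+\delta+\varepsilon_n(r). \tag{4.2}$$

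The proof compares $\widehat M$ with the solution generated by a single point. It uses an exponential test function, in the manner of Moser's local estimates, and a Whitney decomposition adapted to $\mu$. Near the generating point, the cells contain too few readings to average out the noise. The main observation is that the curvature which makes these cells numerous also penalizes them (Proposition 4.3(iv)).

**4.1. Reduction to one pair of points.** Fix two points of $\Omega$ whose times differ by $2r\ge r_0/2$. Move the origin to their midpoint, so that they become $\pm z_0$ with $z_0=(r,ru_0)$. We keep the name $\Omega$ for the translated square. Put

$$a:=\Lambda^2a_n(r).$$

By (3.4), we have $n^{-2/5}\le a\le1/\Lambda$ for large $n$.

**Proposition 4.2 (one pair).** *For large $n$, outside an event of probability at most $n^{-8}$ that depends only on the pair, the positions, and the errors, the following implication holds for all true states and all $m\in\mathbb R$:*

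$$\overline M\le m+h(\cdot+z_0)\ \text{ on }\Omega\quad\Longrightarrow\quad\widehat M(z_0)\le m+2h(z_0)+3a\Lambda.$$

*Proof of Theorem 4.1, assuming Proposition 4.2.* In the original coordinates, apply the proposition to all such pairs in the grid $\Omega\cap(n^{-1}\mathbb Z)^2$. Given $z,z'$, choose grid points $y,y'$ within $2/n$ of them, with $y$ not earlier than $z$ and $y'$ not later than $z'$. Then

$$\overline M\le m+h(\cdot-y),\qquad m:=\overline M(z)+\delta+h(y-z).$$

Half the time gap between $y$ and $y'$ is at least $(t'-t)/4$. By the proposition, (3.4), and the Lipschitz continuity of $h$,

$$\widehat M(z')\le\widehat M(y')+h(z'-y')\le\overline M(z)+\delta+h(z'-z)+12\Lambda^3a_n(t'-t)+C/n.$$

This proves (4.1). The transformation $M(t,x)\mapsto-M(1-t,1-x)$ preserves $\delta$-compatibility, the assumptions on the readings, and problem (3.1). It turns (4.1) into (4.2). The total failure probability is at most $2(n+1)^4n^{-8}\le n^{-2}$. ∎

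**4.2. The test function.** We return to the translated coordinates and assume the hypothesis of the implication in Proposition 4.2. On $\Omega\cap\{t>0\}$, define

$$v(z):=\widehat M(z)-m-h(z_0)-h(z),\qquad \phi(z):=\exp\big(-(v(z_0)-v(z))^+/a\big).$$

The goal is to show $v(z_0)\le3a\Lambda$. The hypothesis on $\overline M$ gives

$$\widehat M(z)-\overline M(z)\ge v(z)+E(z_0,z). \tag{4.3}$$

Since $\widehat M\in\mathcal C$, we have $v(z'')\le v(z)+E(z,z''-z)$ whenever $z''$ is later than $z$. Therefore

$$\phi(z'')\le e^{E(z,z''-z)/a}\,\phi(z). \tag{4.4}$$

If $z$, $z''$, and $z''-z$ have slopes $u$, $u''$, and $u'$, then

$$u'-u''=\frac{t}{t''-t}\,(u''-u). \tag{4.5}$$

Finally, put $\beta(z):=a\Lambda+E(z_0,z)$. This function is deterministic and satisfies $0<\beta\le C$.

**4.3. Decomposition into cells.** For an interval $J$, let $kJ$ be the closed concentric interval of length $k|J|$. Let $R$ be a power of two in $[1/n,1/2]$. Call a half-open dyadic interval $J\subset\mathbb R$ *admissible* if $\ell:=R|J|$ satisfies

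$$\ell\le1\quad\text{and}\quad\ell\,\mu(3J)\le a.$$

Every interval with $\ell\le a$ is admissible, so the maximal admissible intervals partition $\mathbb R$. If $J$ is maximal and $\ell<1$, its parent fails the second condition. The triple of the parent lies in $7J$, so

$$\ell\,\mu(7J)>a/2. \tag{4.6}$$

In particular, every maximal interval has $\ell>a/2$.

A *cell* is a set $W=\{R<t\le2R,\ x/t\in J\}$ that meets $\Omega$, where $J$ is maximal admissible for $R$. The cells are disjoint and cover $\Omega\cap\{t\ge2/n\}$. The *type* of $W$ is $(R,\ell)$. Put

$$N_W:=nR\ell,\qquad\Phi_W:=\sup_{W\cap\Omega}\phi\le1,\qquad W^-:=\{z\in\Omega:\ R/8<t\le R/4,\ x/t\in2J\}.$$

We call $W^-$ the *shadow* of $W$. A cell is *sparse* if $N_W<\Lambda^2$, and *dense* otherwise.

Within each type, number the cells whose intervals lie to the right of $u_0$ by $1,2,\dots$, moving away from $u_0$. Do the same on the left. A cell whose interval contains $u_0$ receives the number $1$. This number is the *rank* $k_W$.

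**Proposition 4.3 (geometry of the cells).** *For large $n$, the following hold.*

(i) *There are at most $C\Lambda^2$ types, each with at most $C(1+R/\ell)$ cells. At most $C\Lambda^2$ cells are sparse.*

(ii) *If $R\ge r/2$, then $N_W\ge\Lambda^4/(2a^2)$.*

(iii) *We have $|W^-|\ge R\ell/128$, and $\phi\ge\Phi_W/e$ on $W^-$. No point lies in more than twelve shadows.*

(iv) *If $R<r/2$, then $\beta\ge ca(\Lambda+k_W^2)$ on $W^-$.*

*Proof.* (i) Each of $R$ and $\ell$ takes $O(\Lambda)$ values. If $\ell<1$, then $7J$ meets $[-V,V]$ by (4.6). If $\ell=1$, then $J$ has length $1/R$ and meets $[-1/R,1/R]$, which leaves at most three choices. This bounds the number of cells of each type. For a sparse type,

$$R/\ell=N_W/(n\ell^2)\le4\Lambda^2/(na^2)\le1,$$

so that type has a bounded number of cells.

(ii) If $\ell<1$, then (2.3) and (4.6) give

$$\ell Q(\ell/r)\ge\ell Q(7\ell/R)/14>a/28>a_n(r).$$

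If $\ell=1$, then $\ell Q(\ell/r)\ge Q(1)>a_n(r)$. In both cases (3.5) gives $nr\ell\ge\Lambda^4/a^2$.

(iii) Take $z''\in W\cap\Omega$. The segment $[0,z'']$ lies in $\Omega$. At each time in $(R/8,R/4]$, the shadow contains the points of $\Omega$ within horizontal distance $\ell/16$ of this segment. This gives the area bound.

For $z\in W^-$, formula (4.5) gives $|u'-u''|\le|J|/2$, so $u,u'\in3J$. By (2.4),

$$E(z,z''-z)\le\tfrac R4\cdot3|J|\,\mu(3J)\le a.$$

The bound on $\phi$ follows from (4.4).

A point of a shadow determines $R$. Suppose that $J,J'$ are maximal for this $R$, that $2J$ meets $2J'$, and that $|J'|\le|J|/16$. Then $7J'\subset3J$, so $R|J'|\mu(7J')\le a/16$, contrary to (4.6). Thus at most four lengths occur at a given point, each for at most three intervals.

(iv) Since $\beta\ge a\Lambda$, we may assume $k:=k_W\ge30$, which forces $\ell<1$. By symmetry, assume that $J$ lies to the right of $u_0$. Let $J_1,\dots,J_k=J$ be the intervals of the first $k$ cells of this type on that side. Take $z\in W^-$, with slope $u\in2J_k$.

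For $k/3\le j\le2k/3$, the interval $7J_j$ lies in $[u_0,u]$, at distance at least $k|J|/6$ from both endpoints. There are at least $k/4$ such indices, and no point belongs to more than eight of these intervals. By (4.6), their union has $\mu$-measure at least $ka/(64\ell)$. The times of $z_0$ and $z$ both exceed $R/8$, so (2.4) yields

$$E(z_0,z)\ge\frac R8\cdot\frac{k|J|}6\cdot\frac{ka}{64\ell}=c\,ak^2.\qquad∎$$

**4.4. The noise in a cell.** For the readings with $t_i>0$, write $\beta_i=\beta(z_i)$ and

$$X_i:=g(\eta_i-\beta_i)-\mathbb E\big[g(\eta_i-\beta_i)\mid z_i\big].$$

Given the positions, these variables are independent, centered, and uniformly sub-Gaussian.

On a cell $W$, use the coordinates

$$\tau=t/R-1,\qquad\sigma=(x/t-\inf J)/|J|,$$

which fill a unit square. Its dyadic squares of side $2^{-j}$ are the *boxes of generation $j$*. Each has area at most $2\cdot4^{-j}R\ell$ in the original coordinates. For a dense cell, let $j_W$ be the largest integer with $4^{-j_W}N_W\ge\Lambda$.

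Consider the following statements.

(a) Each $|X_i|$ is at most $C\sqrt\Lambda$.

(b) The strip $\{0<t<2/n\}$ and each sparse cell contain at most $C\Lambda^2$ readings.

(c) The shadow of each dense cell contains at least $cN_W$ readings.

(d) In each dense cell, each box $S$ of generation $j\le j_W$ contains at most $C4^{-j}N_W$ readings, and
$$\Big|\sum_{z_i\in S}e^{3\tau_i}X_i\Big|\le C2^{-j}\sqrt{N_W\Lambda}.$$

By Proposition 4.3(i), these comprise at most $n^3$ individual bounds. With suitable constants, each fails with probability at most $n^{-12}$. This follows from Chernoff's inequality for the counts, and from the sub-Gaussian tail bound, given the positions, for the sums. Hence (a)–(d) hold on an event of probability at least $1-n^{-8}$. This event involves neither $\overline M$ nor $\widehat M$, and we work on it for the rest of the section.

The next proof uses the familiar dyadic decomposition of a region with a Lipschitz boundary, as in the theory of planar matchings [8].

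**Proposition 4.4 (noise bound).** *For every dense cell,*

$$\Big|\sum_{z_i\in W}\phi(z_i)X_i\Big|\le C\Lambda^{3/2}\,\Phi_W\sqrt{N_W}.$$

*Proof.* Let $z\ne z''$ be points of $W\cap\Omega$ with $\tau''-\tau\ge2|\sigma''-\sigma|$. By (4.5), $|u'-u''|\le|J|$, so $u,u'\in3J$. By (2.4),

$$E(z,z''-z)\le R(\tau''-\tau)\cdot3|J|\,\mu(3J)\le3a(\tau''-\tau).$$

Thus $f:=e^{-3\tau}\phi$ satisfies $f(z'')\le f(z)$, by (4.4).

Fix $\lambda>0$ and let $D=\{z\in W\cap\Omega:f(z)>\lambda\}$. Call a box *mixed* if it meets both $D$ and $(W\cap\Omega)\setminus D$. Suppose that $z''\in D$ and $z\in(W\cap\Omega)\setminus D$ lie in one column of generation $j$, that is, their $\sigma$-coordinates lie in one dyadic interval of length $2^{-j}$. The preceding monotonicity forces $\tau''-\tau<2\cdot2^{-j}$. Each column therefore has at most three mixed boxes.

Subdivide the mixed boxes repeatedly, down to generation $j_W$. This writes $D$ as a disjoint union of the following sets:

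- the intersections with $\Omega$ of at most $6\cdot2^j$ boxes of each generation $j\le j_W$;
- a subset of at most $3\cdot2^{j_W}$ boxes of generation $j_W$.

Each box of generation $j_W$ contains at most $C\Lambda$ readings. By (a) and (d),

$$\Big|\sum_{z_i\in D}e^{3\tau_i}X_i\Big|\le C(j_W+1)\sqrt{N_W\Lambda}+C2^{j_W}\Lambda^{3/2}\le C\Lambda^{3/2}\sqrt{N_W}.$$

Since $0\le f\le\Phi_W$, integration over $0<\lambda<\Phi_W$ gives the result. ∎

**4.5. Proof of Proposition 4.2.** Suppose that $v(z_0)>3a\Lambda$. All sums below run over the readings with $t_i>0$, and we write $\phi_i=\phi(z_i)$.

The weights $\phi_i\mathbf 1\{\phi_i\ge n^{-2}\}$ are a nondecreasing function of $v(z_i)$, so Proposition 3.3 applies with $y=0$. Where a weight is nonzero, we have $v(z_i)\ge v(z_0)-2a\Lambda\ge a\Lambda$. By (4.3), this gives $Y_i-\widehat M(z_i)\le\eta_i-\beta_i$. Since $g$ is nondecreasing, (3.2) and (3.3) imply

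$$0\le\sum_{\phi_i\ge n^{-2}}\phi_i(X_i-c\beta_i)\le\sum_i\phi_iX_i-c\sum_i\phi_i\beta_i+1. \tag{4.7}$$

The last step uses (a) and $\beta\le C$.

Put $\beta_W=a\Lambda$ if $R\ge r/2$, and $\beta_W=a(\Lambda+k_W^2)$ otherwise. By (c) and Proposition 4.3(iii) and (iv),

$$\sum_i\phi_i\beta_i\ge c\sum_{W\text{ dense}}\Phi_W\beta_WN_W.$$

By (a), (b), and Proposition 4.3(i), the readings outside the dense cells contribute at most $C\Lambda^{9/2}$ to $\sum_i\phi_iX_i$. Combining these bounds with (4.7) and Proposition 4.4, we obtain

$$0\le C\Lambda^{9/2}+\sum_{W\text{ dense}}\Phi_W\Big(C\Lambda^{3/2}\sqrt{N_W}-c\beta_WN_W\Big). \tag{4.8}$$

Consider first the cells with $R\ge r/2$. By Proposition 4.3(ii), they are dense, and their terms in (4.8) are at most $-c\,\Phi_Wa\Lambda N_W\le0$ for large $n$. The cell containing $z_0$ is one of them and has $\Phi_W=1$. Its term is at most $-c\Lambda^5/a$.

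For a cell with $R<r/2$, maximizing over $\sqrt{N_W}$ bounds its term by $C\Lambda^3/\beta_W$. Each rank occurs at most three times in each type. The total contribution of these cells is thus at most

$$C\Lambda^2\cdot\frac{\Lambda^3}a\sum_{k\ge1}\frac1{\Lambda+k^2}\le\frac{C\Lambda^{9/2}}a.$$

Hence (4.8) gives $0\le(C\Lambda^{9/2}-c\Lambda^5)/a$, which is false for large $n$. ∎

## 5. Error bounds and their optimality

**5.1. Upper bounds.** Throughout this subsection, $n$ is large and we work on the event of Theorem 4.1. For $t\ge r$, define the *forecast with lag $r$* by one application of the Lax–Hopf formula:

$$\widetilde M_r(t,x):=\min_{0\le x'\le1}\big(\widehat M(t-r,x')+h(r,x-x')\big). \tag{5.1}$$

**Proposition 5.1 (local error).** *Let $\overline M\in\mathcal C$ and $r\ge r_0$.*

(i) *If a characteristic of $\overline M$ of duration $r$ ends at $z$, then $\widehat M(z)\le\overline M(z)+\varepsilon_n(r)$.*

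(ii) *If one starts at $z$, then $\widehat M(z)\ge\overline M(z)-\varepsilon_n(r)$.*

(iii) *If one of duration $2r$ ends at $z$, then $|\widetilde M_r(z)-\overline M(z)|\le\varepsilon_n(r)$.*

*Proof.* Parts (i) and (ii) are (4.1) and (4.2) applied to the characteristic. For (iii), inequality (4.2) shows that every term in (5.1) is at least $\overline M(z)-\varepsilon_n(r)$. By (i), the term that comes from the midpoint of the characteristic is at most $\overline M(z)+\varepsilon_n(r)$. ∎

The proposition needs the PDE to hold only along one segment. Unknown bottlenecks elsewhere on the road do not affect the bound.

The raw reconciled state does need a correction near the final time. Lowering the value at the latest reading $z_j$ preserves the constraints in (3.1), so $\widehat M(z_j)\le Y_j$. With Gaussian noise, the error there exceeds a fixed constant with probability bounded away from zero. For the mean square error, it is enough to *freeze* the state near the first and last times. Put $\widehat M^\circ(t,x):=\widehat M(t^\circ,x)$, where $t^\circ$ is the point of $[r_0,1-r_0]$ nearest to $t$.

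**Theorem 5.2 (accuracy for solutions).** *Let $\overline M\in\mathcal S$ and $r_0\le r<1/(4V)$, and put $I_r=[2Vr,1-2Vr]$. On the event of Theorem 4.1, the following hold.*

(i) *$|\widetilde M_r-\overline M|\le\varepsilon_n(r)$ everywhere on $[2r,1]\times I_r$.*

(ii) *$\displaystyle\int_\Omega|\widehat M^\circ-\overline M|^2\le C\Lambda^8\mathcal R_n$.*

(iii) *If $\psi(\rho)+\nu\rho^2/2$ is concave for some $\nu>0$, then for every $t\in[2r,1]$,*

$$\int_{I_r}\big|\partial_x\widetilde M_r(t,x)-\partial_x\overline M(t,x)\big|^2dx\le\Big(4+\frac4{\nu r}\Big)\varepsilon_n(r).$$

For a fixed lag $r$, (3.4) gives $\varepsilon_n(r)=O(\Lambda^3a_n(1))$. The set in (i) includes the final time and any shocks that cross it.

*Proof.* (i) By Definition 2.4, a characteristic of duration $2r$ ends at every point of this set. Apply Proposition 5.1(iii).

(ii) Apply (4.1) and (4.2) to segments of duration $r_0$ with constant $x$. Since $a_n(r_0)\le r_0$ and $|\partial_t\overline M|\le C$, we obtain

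$$|\widehat M^\circ-\overline M|\le C\Lambda^3r_0\quad\text{on }\Omega.$$

We use this bound outside $G_{r_0}$, a set of area at most $C\Lambda r_0$ by Proposition 2.5.

For $s=2^jr_0\le1/2$, Proposition 5.1 bounds the error on $G_s$ by $\varepsilon_n(s)$. The set $G_s\setminus G_{2s}$ has area at most $C\Lambda s$, where $G_{2s}$ is taken to be empty if $2s>1/2$. Therefore

$$\int_\Omega|\widehat M^\circ-\overline M|^2\le C\Lambda^7\Big(r_0^3+\sum_s s\,a_n(s)^2\Big)\le C\Lambda^8\mathcal R_n.$$

(iii) Here $\mu$ has density at most $1/\nu$, so $\partial_x^2h(r,\cdot)\le1/(\nu r)$. On $I_r$, both $\widetilde M_r(t,\cdot)$ and $\overline M(t,\cdot)$ are infima of translates of $h(r,\cdot)$ plus constants. They inherit this one-sided bound, and their derivatives lie in $[-1,0]$. Each derivative thus has total variation at most $1+2/(\nu r)$.

Let $w$ be the difference of the two functions. Integration by parts gives

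$$\int_{I_r}w_x^2\le\sup|w|\,\big(2+\operatorname{TV}(w_x)\big),$$

and (i) completes the proof. ∎

**5.2. Lower bounds.** The next result applies to all estimators, including those that impose the PDE exactly and have unlimited computing time. It uses the testing arguments of Le Cam and Assouad [14, Chapter 2].

**Theorem 5.3 (minimax lower bounds).** *Let the errors be centered Gaussian with positive variance, and let $n$ be large. For each inequality below and each estimator, there is $\overline M\in\mathcal S$ for which the inequality holds with probability at least $1/5$.*

(i) *For an estimator $M^*$ and a prescribed point $z\in\Omega$: $\ |M^*(z)-\overline M(z)|\ge c\,a_n(1)$.*

(ii) *For an estimator $M^*$: $\ \int_\Omega|M^*-\overline M|^2\ge c\,\mathcal R_n$.*

(iii) *For a density estimator $\rho^*$, a prescribed time $t$, and a fixed interval $I\subset[0,1]$: $\ \int_I|\rho^*+\partial_x\overline M(t,\cdot)|^2\ge c|I|\,n^{-2/5}$. Here the threshold for $n$ also depends on $|I|$.*

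*Proof.* For (i) and (iii), take $r=1$. For (ii), take $r\in[r_0,1]$ with $r\,a_n(r)^2\ge\mathcal R_n/2$. Write $A=a_n(r)$, and choose $\ell$ with

$$\ell\,Q(\ell/r)\ge A/2,\qquad nr\ell A^2\le4. \tag{5.2}$$

By (3.4), $\ell\le Cn^{-1/5}$ in all three cases.

*Construction of the ripples.* Put $\theta=\ell/(8r)$. Choose an interval of wave speeds of length $\theta$ and of $\mu$-measure $q\ge Q(\ell/r)/16$. Up to a null set, the corresponding densities form an interval $[\rho_0-q/2,\rho_0+q/2]$. Let $u_0$ be a supergradient of $\psi$ at $\rho_0$, and set

$$P(t,x)=t\psi(\rho_0)-\rho_0x,\qquad H=h-P.$$

For $t\ge0$, the function $H$ is nonnegative and vanishes on the ray $x=u_0t$. Testing (2.2) with $\rho_0\pm q/2$ gives

$$H(t,x)\ge\tfrac q2\big(|x-u_0t|-\theta t\big). \tag{5.3}$$

Let $y_j=y_0+j\ell$ for $j\in\mathbb Z$, and let $\Sigma_j=\{t\ge0,\ y_j\le x-u_0t\le y_{j+1}\}$. Define

$$B_j=\min\{H(t,x-y_j),\,H(t,x-y_{j+1})\}\ \text{ on }\Sigma_j,$$

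and $B_j=0$ elsewhere. This function vanishes on both sides of its strip. By (5.2) and (5.3),

$$B_j\ge q\ell/16\ge cA\quad\text{on the middle half of }\Sigma_j,\text{ for }t\le r. \tag{5.4}$$

For heights $\alpha_j\ge0$ and bits $\omega_j\in\{0,1\}$, put

$$D_j=\min(B_j,\alpha_j),\qquad U_\omega=P+\sum_j\omega_jD_j.$$

*The functions $U_\omega$ are solutions.* On $\Sigma_j$, the function $U_\omega$ equals either $P$ or the minimum of $P+\alpha_j$, $K_j$, and $K_{j+1}$, where $K_j=P(0,y_j)+h(t,x-y_j)$. All of these are compatible and Lipschitz. Cutting a segment at the sides of the strips shows that $U_\omega\in\mathcal C$.

Given a point of $\Sigma_j$ with $t>0$, choose a function that attains the minimum there. If it is affine, move backward with slope $u_0$. If it is $K_j$ or $K_{j+1}$, move backward with the slope of the segment from its apex, truncated to $[-V,V]$. The path stays in $\Sigma_j$ until $t=0$.

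This path is a characteristic of the chosen function. When the slope is truncated, the reason is that $h$ is affine on each of the regions $x\ge Vt$ and $x\le-Vt$. The compatible function $U_\omega$ lies below the chosen function along the path and agrees with it at the final point. The path is therefore a characteristic of $U_\omega$, and $U_\omega\in\mathcal S$.

*Testing.* Changing one bit $\omega_j$ changes the law of the readings by a Kullback–Leibler divergence of at most $Cn\|D_j\|_{L^2(\Omega)}^2$. Suppose that $n\|D_j\|^2_{L^2(\Omega)}$ is at most a small constant. Pinsker's inequality then bounds the total variation distance by $1/3$. For uniformly random bits, every guess of $\omega_j$ is wrong with probability at least $1/3$.

Consequently, in any nonempty finite set of such indices, at least one sixth of the guesses are wrong with probability at least $1/5$. The same holds for some fixed $\omega$. An estimator provides a guess by selecting the nearer of the two candidates on $\Sigma_j$, in the distance under consideration. A wrong guess forces an error there of at least half the distance between the candidates.

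(i) Choose $y_0$ so that $z$ lies on the center line of $\Sigma_0$, and take $\alpha_0=c_1A$ with $c_1$ small. Then $D_0(z)=\alpha_0$ by (5.4). Also $n\|D_0\|^2\le n\ell\alpha_0^2\le4c_1^2$ by (5.2). The testing argument proves (i).

(ii) At least $1/(4\ell)$ strips have their base in $[1/4,3/4]$. They stay in $\Omega$ until time $1/(4V)$, so $\|B_j\|^2\ge c\,r\ell A^2$ by (5.4). For these strips, choose $\alpha_j$ so that $\|D_j\|^2=c_1r\ell A^2$ with $c_1$ small. The testing condition holds by (5.2). The resulting squared error is at least $c\,\ell^{-1}\cdot r\ell A^2\ge c\,\mathcal R_n$.

(iii) Take $\alpha_j=c_1A$ for all $j$. At time $t$, at least $|I|/(2\ell)$ strips lie within $I$. Across each of them, $D_j$ rises from $0$ to $\alpha_j$, so $\int|\partial_xD_j|^2dx\ge\alpha_j^2/\ell$. The resulting squared error is at least $c|I|A^2/\ell^2\ge c|I|n^{-2/5}$. ∎

## 6. Explicit rates for common Hamiltonians

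**6.1. Triangular, Greenshields, and intermediate Hamiltonians.** Suppose that $Q(\theta)\asymp\min(\theta,1)^\gamma$ with $0\le\gamma\le1$. Balancing the two terms in Definition 3.4 gives, for $r_0\le r\le1$,

$$a_n(r)\asymp n^{-\frac{1+\gamma}{3+2\gamma}}\,r^{-\frac{1+2\gamma}{3+2\gamma}},\qquad \mathcal R_n\asymp\max\Big\{n^{-3/4},\ n^{-\frac{2+2\gamma}{3+2\gamma}}\Big\}. \tag{6.1}$$

Theorems 5.2 and 5.3 then yield the following minimax rates over $\mathcal S$ under Gaussian noise, up to powers of $\log n$.

| Hamiltonian | $\gamma$ | Pointwise error $a_n(1)$ | Mean square error $\mathcal R_n$ |
|---|---|---|---|
| Triangular, or any with an affine piece | $0$ | $n^{-1/3}$ | $n^{-2/3}$ |
| $2^{-k}-\lvert\rho-\frac12\rvert^k$, $k\ge3$ | $\frac1{k-1}$ | $n^{-k/(3k-1)}$ | $n^{-2k/(3k-1)}$ |
| $2^{-k}-\lvert\rho-\frac12\rvert^k$, $2\le k\le3$ | $\frac1{k-1}$ | $n^{-k/(3k-1)}$ | $n^{-3/4}$ |
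| Greenshields, or any strongly concave | $1$ | $n^{-2/5}$ | $n^{-3/4}$ |

In the last row, the density at a given time is also recovered at the minimax root mean square rate $n^{-1/5}$ on $I_r$, for fixed $r$ and up to logarithms. No smoothing parameter has to be adapted to $n$.

The mean square rate changes form at $k=3$. For $k<3$, the supremum defining $\mathcal R_n$ comes from short-lived ripples, of duration about $n^{-1/4}$. For $k>3$, it comes from ripples that last for a time of order one.

**6.2. Overestimated Hamiltonians.** Claudel and Bayen observed that any concave Hamiltonian lying above the true density–flow pairs gives valid constraints, and they singled out the smallest one [4, section 3.3]. Theorem 4.1 bounds the cost of using a larger one.

Suppose that $\overline M$ is a solution for a Hamiltonian $\psi_0$ with $\psi-s\le\psi_0\le\psi$, where $0<s\le1$, and that we reconcile with $\psi$. Then $\overline M\in\mathcal C$. Along a $\psi_0$-characteristic $[z,z']$ of duration $r$,

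$$\overline M(z')-\overline M(z)\ge h(z'-z)-sr.$$

At the midpoint of such a characteristic of duration $2r_1\ge2r_0$, inequalities (4.1) and (4.2) therefore give

$$|\widehat M-\overline M|\le\min_{r_0\le r\le r_1}\big(sr+\varepsilon_n(r)\big).$$

Fix $r_1$. By (6.1), the right-hand side is $O\big(\Lambda^3\max\{n^{-1/3},(s/n)^{1/4}\}\big)$ when $\psi$ is triangular. It is $O\big(\Lambda^3\max\{n^{-2/5},s^{3/8}n^{-1/4}\}\big)$ when $\psi$ is strongly concave. A fixed overestimate thus leaves no asymptotic bias at such points, and the bound improves to the rate for solutions as $s$ decreases.

## 7. Conclusion

For scattered noisy readings of the state in one space dimension, the convex relaxation behind data reconciliation costs at most logarithmic factors in worst-case accuracy over solutions. This holds for every concave Lipschitz Hamiltonian on a bounded density interval, provided the reconciled state is frozen near the first and last times or passed through one Lax–Hopf step. The reason is local: a single characteristic of the true state controls the error at the points along it.

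The results are asymptotic, and we have optimized neither the powers of $\log n$ nor the threshold for $n$. They require readings of the cumulative count itself, spread over the whole domain. They do not cover flow measurements alone, probe vehicles with unknown labels, or higher space dimensions.
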